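\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\LL}{LL}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Rg}{\mathcal R\!g}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Self-Tuning Perturbed Pricing:\\ Optimal Regret on Every Context Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton and Zhang showed that certainty equivalent prices, perturbed at scale $t^{-1/4}$, have regret $O(\sqrt T\log T)$ under i.i.d.\ contexts. We replace this schedule by the current standard error of the price. On every context sequence, the expected regret is then at most a constant times an explicit quantity $\Lambda_T$. For multi-product revenue, the order of $\Lambda_T$ lies between $\log T$ and $\sqrt T$, and for almost every parameter no policy has regret $o(\Lambda_T)$. Averaged over the parameter, the upper bound also holds for contexts that react to past prices and sales.
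\end{abstract}

\section{Introduction}

A seller who does not know demand must vary prices in order to learn it, and varying prices costs revenue. \citet{WZ} analyze a simple way to pay this cost: estimate demand by maximum likelihood, compute the price that is optimal for the estimate, and add a random perturbation of size $t^{-1/4}$. For i.i.d.\ contexts they prove that the regret is $O(\sqrt T\log T)$ almost surely.

A fixed schedule takes no account of the contexts. When different customers call for different prices, optimal pricing may itself reveal how demand responds to price, and perturbations are largely wasted. When the optimal prices are a linear function of the contexts, it reveals nothing of the kind. A market may lie between these cases, and may move from one to the other over time.

In this article we let the data set the size of the perturbation, which we take to be the standard error of the certainty equivalent price. We show that this rule attains the best possible order of regret for each context sequence separately. It does not need to know the sequence, its distribution or the horizon.

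\subsection{Overview}
We summarize the case of a scalar response. The formal model and results are in Sections~\ref{sec:model} and~\ref{sec:main}.

\smallskip\noindent\textbf{Model.} At time $t$ the seller sees a context $c_t$ and chooses $m$ prices $p_t$. With $x_t=(p_t,c_t)\in\R^d$, the response is $y_t=\mu(\beta^\top x_t)+\varepsilon_t$. The expected reward $r(p,c;\beta)$ is a known function, maximized at $p^\star(c;\beta)$. A known matrix $A(c)$ bounds the sensitivity of this maximizer to the unknown parameter $\beta$. For a general smooth reward, a multiple of the identity will do.

\smallskip\noindent\textbf{Pricing.} Let $\hat\beta_t$ be the quasi-likelihood estimate, $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $A_t=A(c_t)$. With i.i.d.\ bounded mean zero vectors $u_t$, the price is
\begin{equation}\label{eq:policy}
p_t=p^\star(c_t;\hat\beta_{t-1})+\alpha_tu_t,\qquad \alpha_t^2=\tr\big(A_tV_{t-1}^{-1}A_t^\top\big).
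\end{equation}

\smallskip\noindent\textbf{Results.} Let $p_t^\star=p^\star(c_t;\beta)$ and $x_t^\star=(p_t^\star,c_t)$. Let $\Pi$ be the projection of $\R^d$ onto the price coordinates. Define
\begin{equation}\label{eq:Lambda}
W_t(a)=I+\sum_{s\le t}x_s^\star x_s^{\star\top}+a\Pi,\qquad
f_t(a)=\tr\big(A_tW_{t-1}(a)^{-1}A_t^\top\big),\qquad
\Lambda_T=\min_{a\ge1}\Big\{a+\sum_{t=1}^Tf_t(a)\Big\}.
\end{equation}
Here $a$ is the cost of buying $a$ units of price variation, and $f_t(a)$ is the estimation variance that remains at time $t$. We prove that $\E\,\Rg(T)\le C\Lambda_T$ for every context sequence, and we prove a matching lower bound. When the reward is revenue,
\begin{equation}\label{eq:sigma}
\Lambda_T\asymp\sum_{t=1}^T\frac1{\sqrt t+\sigma_t},\qquad
\sigma_t=\min_{\|v\|=1,\;g}\Big\{\|g\|^2+\sum_{s<t}\big(v^\top p_s^\star-g^\top c_s\big)^2\Big\}.
\end{equation}
Thus $\sigma_t$ is the variation in optimal prices that a linear regression on the contexts fails to explain.

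\subsection{Contributions}
In the setting of \citet{WZ}, Theorem~\ref{thm:main} gives expected regret $O(\sqrt T)$ and almost sure regret $O(\sqrt T(\log\log T)^2)$. The expected regret falls to $O(\log T)$ when the optimal design is nonsingular. The theorem itself makes no distributional or eigenvalue assumption on the contexts. For revenue, it gives $O(\sqrt T)$ on every fixed sequence. The best earlier bound that we know for arbitrary contexts has order $\sqrt{T\log T}$ in fixed dimension, and does not improve on easier sequences \citep{XW23}.

Theorem~\ref{thm:adaptive} treats contexts that react to the past, an extension suggested by Walton and Zhang. Theorem~\ref{thm:lower} shows that $\Lambda_T$ cannot be improved. This lower bound is not restricted to a worst case: it holds for each context sequence and almost every parameter.

Our constants depend on the dimension, and we make no claim that this dependence is optimal.

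\section{Related Work}

\paragraph{Revenue Management with Unknown Demand.}
Without contexts, the minimax regret has order $\sqrt T$ \citep{BR,KZ}. The policies of \citet{dBZ} and \citet{KZ} enforce a prescribed amount of price dispersion. Random perturbation was proposed by \citet{LB}, and is used by \citet{NSW} to deal with misspecification. The closest work to ours is \citet{WZ}, whose model and algorithmic template we adopt.

\paragraph{Feature-based Pricing.}
Logarithmic regret is available when the price coefficient is known \citep{JN,XW21}, or when demand at an incumbent price is known \citep{QB}. With unknown price sensitivity and arbitrary contexts, \citet{GP} and \citet{WTL} obtain $O(d\sqrt T\log T)$, and \citet{XW23} obtain $O(\sqrt{dT\log T})$. For i.i.d.\ contexts, \citet{BK}, \citet{ZJY} and \citet{CDFW} study the dependence of the $\sqrt T$ rate on dimension, up to logarithmic factors. These six papers allow the price sensitivity to depend on the context, which the model of Walton and Zhang does not.

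\citet{BSX} and \citet{ZZX} determine, up to logarithmic factors, how the dispersion of an offline data set lowers regret. In our problem the dispersion arises online and depends on the unknown parameter.

\paragraph{Contextual Multi-arm Bandits.}
It is known for bandits that diverse contexts can replace exploration \citep{BBK,HLS}. Randomizing on the scale of the current uncertainty goes back to \citet{Th}, and \citet{WTL} apply Thompson sampling to pricing.

\paragraph{Estimation under Adaptive Designs.}
The logarithm in the bound of Walton and Zhang comes from the estimate of \citet{LW}. Such a factor disappears if the design matrix is trapped between comparable deterministic matrices \citep{SMTJR}. \citet{WJ} use this in a bootstrap argument for linear quadratic control, and we borrow that idea. Our design has no prescribed growth rate, so we index the bootstrap by the amount of exploration rather than by time.

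Our treatment of adaptive contexts conditions on the data, as in the Bayesian analysis of \citet{RVR}. Lower bounds valid for almost every parameter follow the example of \citet{Ri}. Comparing a policy's information with its regret is the strategy of the lower bound in \citet{KZ}.

\section{Problem Formulation}\label{sec:model}

\subsection{Model and assumptions}
Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. All given functions and all selections of maximizers are measurable. We fix a constant $K\ge1$.

\medskip\noindent\emph{Revenue Optimization.}
Prices and contexts lie in bounded sets $\mathcal P\subset\R^m$ and $\mathcal C\subset\R^{d-m}$. We allow $n$ responses, one per product for instance; Walton and Zhang take $n=1$. The parameter is a $d\times n$ matrix $\beta=(\beta^1,\dots,\beta^n)$ in $\B=\B^1\times\dots\times\B^n$. Each $\B^i$ is known, compact and convex, with nonempty interior.
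\begin{itemize}
\item[A1] There is a known matrix $A(c)$ with $d$ columns and $\|A(c)\|\le1$ such that, for all $p,c,\beta,\beta'$,
\[
r(p^\star(c;\beta),c;\beta)-r(p,c;\beta)\le K\|p-p^\star(c;\beta)\|^2,\qquad
\|p^\star(c;\beta')-p^\star(c;\beta)\|\le K\|A(c)(\beta'-\beta)\|.
\]
\end{itemize}
Theorem~\ref{thm:main} uses A1 only at the true $\beta$. With $A=I/\sqrt d$, these two inequalities are the conclusions of Lemma 1 of \citet{WZ}.

\medskip\noindent\emph{Learning Model.}
The responses are $y_t^i=\mu(\beta^{i\top}x_t)+\varepsilon_t^i$. Let $\F_t$ be generated by $(x_s,y_s)_{s<t}$ and $x_t$, and let $M'=\mu$.
\begin{itemize}
\item[A2] The link is continuously differentiable, with $1/K\le\mu'(\beta^{i\top}x)\le K$ for all $\beta\in\B$, $x\in\mathcal P\times\mathcal C$ and $i$. Also $\E[e^{\lambda\varepsilon_t^i}\mid\F_t]\le e^{K\lambda^2/2}$ for all $\lambda\in\R$.
\end{itemize}
The estimate $\hat\beta_t$ maximizes, over $\B$, the quasi-likelihood
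\[
\ell_t(\beta)=\sum_{i=1}^n\sum_{s\le t}\big(y_s^i\,\beta^{i\top}x_s-M(\beta^{i\top}x_s)\big).
\]

\medskip\noindent\emph{Time and Regret.}
Contexts are \emph{exogenous} if they form an arbitrary deterministic sequence. A random sequence is covered by conditioning on it, provided the assumptions on noise and perturbations hold conditionally. Contexts are \emph{adaptive} if $c_t$ is drawn from the past inputs and responses by a fixed, possibly randomized, rule. When we vary $\beta$, this rule stays the same. The regret is
\[
\Rg(T)=\sum_{t=1}^T\big(r(p_t^\star,c_t;\beta)-r(p_t,c_t;\beta)\big).
\]
Walton and Zhang also use realized rewards. For bounded rewards, this adds a mean zero martingale that is almost surely $O(\sqrt{T\log\log T})$.

\medskip\noindent\emph{Further Assumptions.}
Our main upper bound needs only A1 and A2. For results that average over $\beta$, we need $\ell_t$ to be a true likelihood, as it is in Gaussian linear and logistic regression.
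\begin{itemize}
\item[A3] Given $\F_t$, the $y_t^i$ are independent with density $\exp\{(y\theta-M(\theta))/\nu\}$ at $\theta=\beta^{i\top}x_t$, relative to a fixed measure. Here $\nu>0$ is a constant.
\end{itemize}
For the lower bound we need A1 to be sharp.
\begin{itemize}
\item[A4] For all $x=(p,c)$ and $\beta\in\B$:
\begin{itemize}
\item[(a)] $r(p^\star(c;\beta),c;\beta)-r(p,c;\beta)\ge\|p-p^\star(c;\beta)\|^2/K$;
\item[(b)] if $\beta'\in\B$ is obtained by adding $v$ to the first column of $\beta$, then
\[
\|A(c)v\|\le K\big(\|p-p^\star(c;\beta)\|+\|p-p^\star(c;\beta')\|+|x^\top v|\big);
\]
\item[(c)] there is a unit vector $v$ with $x^\top v=0$ and $\|A(c)v\|\ge1/K$.
\end{itemize}
\end{itemize}
Part (b) holds, for example, whenever the Lipschitz bound in A1 can be reversed.

The main example is the \emph{revenue model}. Here $n=m$ and
\[
r(p,c;\beta)=\sum_{i=1}^mp_i\,\mu(\beta^{i\top}x).
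\]
The link satisfies A2 and is twice continuously differentiable, $\mathcal P\subset(0,\infty)^m$ is compact and convex, and the first coordinate of $c$ is $1$. The maximizers $p^\star(c;\beta)$ are interior and satisfy A4(a).

\begin{lemma}\label{lem:revenue}
After enlarging $K$, the revenue model satisfies A1 and A4 with $A(c)$ a fixed multiple of the $(m+1)\times d$ matrix $\diag(I_m,c^\top)$.
\end{lemma}

\subsection{Self-Tuning Perturbed Pricing}
The vectors $u_t$ are i.i.d., bounded and mean zero, with positive definite covariance. Each is independent of everything that precedes it. Note that $\alpha_t\le1$, because $V_{t-1}\succeq I$. We assume that the prices in \eqref{eq:policy} lie in $\mathcal P$. If the maximizers stay away from the boundary, it suffices to choose $u_t$ with small support.

\medskip
\begin{algorithm}[H]
Take any $\hat\beta_0\in\B$, and set $V_0=I$.\\
\For{$t=1,2,\dots$}{
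\textbf{Context:} observe $c_t$ and set $\alpha_t^2=\tr(A_tV_{t-1}^{-1}A_t^\top)$.\\
\textbf{Price:} post $p_t=p^\star(c_t;\hat\beta_{t-1})+\alpha_tu_t$.\\
\textbf{Response:} observe $y_t$.\\
\textbf{Estimate:} set $V_t=V_{t-1}+x_tx_t^\top$ and choose $\hat\beta_t\in\argmax_{\B}\ell_t$.
}
\caption{Self-Tuning Perturbed Pricing}\label{alg}
\end{algorithm}
\medskip

As in the original policy, estimation and revenue optimization are separate problems. The only added work is to maintain $V_t^{-1}$ by the Sherman--Morrison formula and evaluate one trace.

\section{Main Results}\label{sec:main}

Throughout, $C$ denotes a constant that may change from line to line. It depends only on the model and the law of $u_t$, and not on $T$, the contexts or $\beta$. The same holds for the constants in $\asymp$. Constants in almost sure $O(\cdot)$ statements may be random. We write $\LL(x)=\log\log(x+16)$. The proofs are in Appendix~\ref{app:main}.

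\begin{theorem}\label{thm:main}
Assume A1 and A2. For every exogenous context sequence, every $\beta\in\B$ and all $T,z\ge1$, Algorithm~\ref{alg} satisfies
\[
\Pb\big(\Rg(T)>z\Lambda_T\big)\le Ce^{-\sqrt z/C},\qquad\text{and hence}\qquad \E\,\Rg(T)\le C\Lambda_T.
\]
Moreover, with probability $1$, $\Rg(T)=O\big(\Lambda_T\LL(\Lambda_T)^2\big)$.
\end{theorem}

For adaptive contexts, $\Lambda_T$ is computed from the realized sequence and is random.

\begin{theorem}\label{thm:adaptive}
Assume A1 and A2, and run Algorithm~\ref{alg} against any adaptive context rule.
\begin{itemize}
\item[(i)] For every $\beta\in\B$, with probability $1$, $\Rg(T)=O(\Lambda_T\log^2T)$.
\item[(ii)] If A3 also holds, then for all $T$,
\[
\int_\B\E_\beta\Rg(T)\,d\beta\le C\int_\B\E_\beta\Lambda_T\,d\beta.
\]
Further, for Lebesgue-almost every $\beta$, with probability $1$, $\Rg(T)=O\big(\Lambda_T\LL(\Lambda_T)^2\big)$.
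\end{itemize}
\end{theorem}

No lower bound can hold at every $\beta$, since a policy might guess $\beta$ correctly. The next result shows that such exceptions form a null set. We write $U^\delta$ for the closed $\delta$-neighborhood of a set $U$.

\begin{theorem}\label{thm:lower}
Assume A2--A4. Consider any pricing policy, and any exogenous or adaptive contexts. In the exogenous case, the policy may know the whole sequence in advance.
\begin{itemize}
\item[(i)] For all $T$, all $\delta\in(0,1]$ and every Borel set $U$ with $U^\delta\subset\B$,
\[
\int_{U^\delta}\E_\beta\Rg(T)\,d\beta\ge\frac{\delta^2}{C}\int_U\E_\beta\Lambda_T\,d\beta.
\]
\item[(ii)] For Lebesgue-almost every $\beta\in\B$, with probability $1$, $\limsup_{T\to\infty}\Rg(T)/\Lambda_T>0$.
\end{itemize}
\end{theorem}

Under A1--A4, Theorems~\ref{thm:main} and~\ref{thm:lower} give a direct comparison. On every exogenous sequence and at every horizon, the expected regret of Algorithm~\ref{alg} integrated over $U$ is at most $C\delta^{-2}$ times that of any other policy integrated over $U^\delta$.

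The following corollaries evaluate $\Lambda_T$. The second is the setting of \citet{WZ}.

\begin{corollary}\label{cor:revenue}
In the revenue model, \eqref{eq:sigma} holds. In particular $\log(1+T)/C\le\Lambda_T\le C\sqrt T$, and Algorithm~\ref{alg} has $\E\,\Rg(T)\le C\sqrt T$ on every exogenous sequence.
\end{corollary}

\begin{corollary}\label{cor:iid}
Assume A1 and A2. Let the contexts be exogenous and i.i.d., with $\E[c_1c_1^\top]\succ0$. Then Algorithm~\ref{alg} has $\E\,\Rg(T)=O(\sqrt T)$, and $\Rg(T)=O(\sqrt T(\log\log T)^2)$ with probability $1$. If also $\E[x_1^\star x_1^{\star\top}]\succ0$, then $\E\,\Rg(T)=O(\log T)$.
\end{corollary}

\subsection{Additional Notation}
We track the pricing error, the amount of exploration and the normalized estimation error:
\[
e_t=\|p_t-p_t^\star\|,\qquad D_t=\sum_{s\le t}e_s^2,\qquad S_t=1+\sum_{s\le t}\alpha_s^2,\qquad
Q_t=1+\sum_{i=1}^n\|\hat\beta_t^i-\beta^i\|_{V_t}^2.
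\]
The error incurred while exploration is at most $a$ is $D(a)=\sum_te_t^2\,\one\{S_t\le a\}$.

Let $V_t^\star=W_t(0)$. The vectors $x_s$ and $x_s^\star$ differ only in their price coordinates, so for any policy
\begin{equation}\label{eq:compare}
V_t\preceq2V_t^\star+2D_t\Pi,\qquad V_t^\star\preceq2V_t+2D_t\Pi.
\end{equation}
We also use the standard elliptical potential bound
\begin{equation}\label{eq:ellip}
\sum_{t\le T}\|x_t\|^2_{V_{t-1}^{-1}}\le C\log\det V_T\le C\log(1+T).
\end{equation}
It follows from $\det V_t=\det V_{t-1}\,(1+\|x_t\|^2_{V_{t-1}^{-1}})$ and the boundedness of $x_t$. It holds equally for $x_t^\star$ and $V_t^\star$.

By the \emph{Bayesian setting} we mean that A3 holds, the contexts are adaptive, and $\beta$ is drawn uniformly from $\B$.

\subsection{Key Additional Results}
The upper bounds rest on Lemma~\ref{lem:est} and Propositions~\ref{prop:excite}--\ref{prop:levels}. These concern Algorithm~\ref{alg} under A1 and A2, and allow adaptive contexts unless stated otherwise. They are proved in Appendix~\ref{app:aux}.

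\begin{lemma}\label{lem:est}
There is a constant $K_0$ such that $e_t^2\le K_0\alpha_t^2Q_{t-1}$. Moreover:
\begin{itemize}
\item[(a)] $\E\big[e^{Q_t/C}\,\one\{G\preceq V_t\preceq hG\}\big]\le Ch^{d/2}$ for all deterministic $G\succ0$ and $h\ge1$;
\item[(b)] $\sup_tQ_t/\log(t+2)<\infty$ with probability $1$;
\item[(c)] in the Bayesian setting, $\E[e^{Q_{t-1}/C}\mid\F_t]\le C$.
\end{itemize}
\end{lemma}

Whatever the contexts do, perturbations produce information in every price direction. The next result takes the place of the eigenvalue bound of Walton and Zhang.

\begin{proposition}\label{prop:excite}
There are a constant $K_1\ge1$ and a random variable $L\ge0$, with $\Pb(L>z)\le e^{-z}$ for $z\ge0$, such that $S_t\Pi\preceq K_1(V_t+L\Pi)$ for all $t$.
\end{proposition}

It follows that the policy cannot explore much more than $\Lambda_T$ unless its pricing errors are large.

\begin{proposition}\label{prop:balance}
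With $K_2=8K_1$, on every sample path and for all $T,z\ge1$,
\[
S_T\le K_2(L+z\Lambda_T)+D_T/z.
\]
\end{proposition}

In the other direction, the errors are comparable to the exploration, with no logarithmic factor.

\begin{proposition}\label{prop:levels}
Suppose that the contexts are exogenous and $\beta$ is fixed, or that we are in the Bayesian setting. Then $\Pb(D(a)>za)\le Ce^{-z/C}$ for all $a,z\ge1$.
\end{proposition}

The lower bound concerns an arbitrary policy. We define $V_t$ and $\alpha_t$ from its prices by the same formulas, and put
\[
\gamma_t=\max\big\{\|A_tv\|/K-|x_t^\top v|\;:\;\|v\|_{V_{t-1}}\le1\big\}\in[0,1].
\]
This quantity is $\F_t$-measurable. No policy can often price much more accurately than $\gamma_t$.

\begin{proposition}\label{prop:small}
In the setting of Theorem~\ref{thm:lower}(i), with $U$ nonempty, draw $\beta$ uniformly from $U^\delta$. For $0<\eta\le\delta/2$,
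\[
\Pb(\beta\in U,\;e_t<\eta\gamma_t\mid\F_t)\le\frac{C\eta}{\delta}\,\Pb(e_t\ge\eta\gamma_t\mid\F_t).
\]
\end{proposition}

\section{Examples}
We evaluate \eqref{eq:sigma} for one product with mean demand $\mu(bp+g^\top c)$, where $b<0$ throughout $\B$. In this section constants may depend on $\beta$.

For linear demand, $p^\star=-g^\top c/(2b)$ is linear in $c$. Hence $\sigma_t$ is bounded, and $\Lambda_T\asymp\sqrt T$ on every context sequence.

For logistic demand, the first-order condition gives $p^\star=(1+w)/|b|$, where $w+\log w=g^\top c-1$. The derivative of $w$ in $g^\top c$ is $w/(1+w)$, which is strictly increasing. So $p^\star$ is strictly convex in $g^\top c$. Write $c=(1,\xi)$ and suppose that the coefficient of $\xi$ is nonzero.

If the $\xi_t$ are i.i.d.\ with a density, then $p^\star$ agrees with any affine function of $\xi$ with probability zero. Corollary~\ref{cor:iid} then gives regret $O(\log T)$. The schedule $t^{-1/4}$ loses order $\sqrt T$ through its perturbations alone.

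Intermediate rates also occur. Fix $0<\theta<1/2$. Let $\xi_t=0$, except that each of the values $\pm1$ appears on the order of $t^{1-\theta}$ times up to time $t$. No line fits all three optimal prices, so $\sigma_t\asymp t^{1-\theta}$ for large $t$, and $\Lambda_T\asymp T^\theta$.

\section{Discussion, Conclusions and Future Directions}
Scaling the perturbation by the standard error lets one policy match the difficulty $\Lambda_T$ of every context sequence, while keeping the structure of certainty equivalent pricing.

Several questions remain. We have not found the best dependence on dimension. The almost sure upper and lower bounds differ by $\LL(\Lambda_T)^2$. For adaptive contexts, our bound at \emph{every} parameter loses a factor $\log^2T$, and we do not know how much of this is necessary. Finally, our proofs use the fact that prices enter the design through a fixed subspace, so they do not cover price sensitivities that depend on the context.

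\appendix

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
By A1, $\Rg(T)\le KD_T$, so it suffices to bound $D_T$. Note that $\Lambda_T$ is nondecreasing in $T$ and at least $1$.

Fix $z\ge1$ and let $a=20K_2z\Lambda_T$, which is deterministic. By Propositions~\ref{prop:excite} and~\ref{prop:levels}, outside an event of probability $Ce^{-z/C}$ we have $L\le z$ and $D(a)\le za$. We claim that $S_T\le a$ in this case.

Suppose not, and let $t<T$ be the last time with $S_t\le a$. Then $S_t>a-1\ge a/2$ and $D_t\le za$. Proposition~\ref{prop:balance}, applied at time $t$ with $4z$ in place of $z$, gives
\[
a/2<K_2(z+4z\Lambda_T)+a/4\le a/2,
\]
a contradiction. Hence $D_T\le D(a)\le20K_2z^2\Lambda_T$. Renaming $z$ gives the tail bound, and integrating it gives the bound in expectation.

For the almost sure bound, apply Proposition~\ref{prop:levels} with $a=2^k$ and $z$ a large multiple of $\log(k+2)$. By the Borel--Cantelli lemma, there is a finite random $X\ge1$ such that
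\begin{equation}\label{eq:DS}
D_T\le XS_T\LL(S_T)\qquad\text{for all }T.
\end{equation}
Proposition~\ref{prop:balance} with $z=2X\LL(S_T)$ now gives $S_T\le2K_2\big(L+2X\Lambda_T\LL(S_T)\big)$. Thus $S_T/\LL(S_T)=O(\Lambda_T)$, which implies $S_T=O(\Lambda_T\LL(\Lambda_T))$. Substituting into \eqref{eq:DS} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}
(i) By Lemma~\ref{lem:est}, including part (b), there is a finite random $X\ge1$ with $D_T\le XS_T\log(T+2)$ for all $T$. Proposition~\ref{prop:balance} with $z=2X\log(T+2)$ gives $S_T=O(\Lambda_T\log T)$. So $D_T=O(\Lambda_T\log^2T)$.

(ii) Work in the Bayesian setting. Since $\alpha_t$ is $\F_t$-measurable, Lemma~\ref{lem:est}(c) gives $\E D_T\le C_1\E S_T$ for a constant $C_1\ge1$. Take expectations in Proposition~\ref{prop:balance} with $z=2C_1$:
\[
\E S_T\le K_2(1+2C_1\E\Lambda_T)+\tfrac12\E S_T.
\]
As $S_T\le T+1$, we may rearrange to obtain $\E D_T\le C\,\E\Lambda_T$.

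The almost sure argument for Theorem~\ref{thm:main} used only Propositions~\ref{prop:excite}--\ref{prop:levels}, and did not need $\Lambda_T$ to be deterministic. It therefore holds under the joint law of $\beta$ and the data. Fubini's theorem gives the claim for almost every $\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\Gamma_T=\sum_{t\le T}\gamma_t^2$. We first compare it with $\Lambda_T$ on each sample path. The operator norm of $A_tV_{t-1}^{-1/2}$ is at least $\alpha_t/\sqrt d$, so
\[
\gamma_t\ge\frac{\alpha_t}{K\sqrt d}-\|x_t\|_{V_{t-1}^{-1}}.
\]
Also $V_{t-1}\preceq CtI$, so A4(c) gives $\gamma_t^2\ge1/(Ct)$, and $\Gamma_T\ge\log(1+T)/C$. Together with \eqref{eq:ellip}, these bounds show that $1+\sum_{t\le T}\alpha_t^2\le C\Gamma_T$.

By \eqref{eq:compare}, $V_{t-1}\preceq2W_{t-1}(1+D_T)$ for $t\le T$. Hence $f_t(1+D_T)\le2\alpha_t^2$. Taking $a=1+D_T$ in \eqref{eq:Lambda} gives
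\begin{equation}\label{eq:LG}
\Lambda_T\le D_T+C\Gamma_T.
\end{equation}
By A4(a), $D_T\le K\Rg(T)$. For the rest of the proof, draw $\beta$ uniformly from $U^\delta$.

(i) Proposition~\ref{prop:small} with $\eta=\delta/2$, followed by Markov's inequality, gives
\[
\gamma_t^2\,\Pb(\beta\in U\mid\F_t)\le C\gamma_t^2\,\Pb(e_t\ge\delta\gamma_t/2\mid\F_t)\le C\delta^{-2}\,\E[e_t^2\mid\F_t].
\]
Take expectations, sum over $t$ and use \eqref{eq:LG}. This yields $\E[\Lambda_T\one\{\beta\in U\}]\le C\delta^{-2}\E D_T$. Multiplying by the volume of $U^\delta$ proves the claim.

(ii) Let $U$ be the set of points whose closed $\delta$-ball lies in $\B$, with $\delta$ small enough that $U$ is nonempty. For an integer $k\ge1$, let $\tau_k$ be the first time at which $\Gamma_t\ge k$. This time is finite, $\Gamma_{\tau_k}\le k+1$, and $\{t\le\tau_k\}\in\F_t$. By Proposition~\ref{prop:small},
\[
\E\Big[\one\{\beta\in U\}\sum_{t\le\tau_k}\gamma_t^2\,\one\{e_t<\eta\gamma_t\}\Big]\le\frac{C\eta}{\delta}(k+1).
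\]
If $D_{\tau_k}<\eta^2k/2$, then the times with $e_t\ge\eta\gamma_t$ contribute less than $k/2$ to $\Gamma_{\tau_k}$. The sum in the display then exceeds $k/2$. By Markov's inequality,
\[
\Pb\big(\beta\in U,\;D_{\tau_k}<\eta^2k/2\big)\le C\eta/\delta\qquad\text{for every }k.
\]
If $\Rg(T)/\Lambda_T\to0$, then \eqref{eq:LG} forces $D_T/\Gamma_T\to0$. In that case $D_{\tau_k}<\eta^2k/2$ for all large $k$. Fatou's lemma gives
\[
\Pb\big(\beta\in U,\;\Rg(T)/\Lambda_T\to0\big)\le C\eta/\delta.
\]
Letting $\eta\to0$ and applying Fubini's theorem proves the claim for almost every $\beta\in U$. Finally, let $\delta\to0$ along a sequence, and note that the boundary of the convex set $\B$ is null. \qed

\subsection{Proof of Corollary~\ref{cor:revenue}}
The form of $A(c)$ in Lemma~\ref{lem:revenue} gives $\Pi/C\preceq A_t^\top A_t\preceq C(\Pi+x_t^\star x_t^{\star\top})$. The price block of $W_{t-1}(a)^{-1}$ is the inverse of a Schur complement, whose smallest eigenvalue is
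\[
\min_{\|v\|=1,\;g}\|(v,-g)\|^2_{W_{t-1}(a)}=1+a+\sigma_t.
\]
Write $F(a)=\sum_{t\le T}(a+\sigma_t)^{-1}$. Using \eqref{eq:ellip}, for $a\ge1$ we obtain
\begin{equation}\label{eq:F}
F(a)/C\le\sum_{t\le T}f_t(a)\le CF(a)+C\log(1+T).
\end{equation}

Let $\bar\Lambda=\sum_{t\le T}(\sqrt t+\sigma_t)^{-1}$. Since $\sigma_1=0$ and $0\le\sigma_t\le Ct$, we have $\bar\Lambda\ge1$ and $\log(1+T)/C\le\bar\Lambda\le2\sqrt T$. Splitting the sum at $t=a^2$ gives $\bar\Lambda\le2a+F(a)$ for every $a\ge1$. By \eqref{eq:F}, $\bar\Lambda\le C\Lambda_T$.

Conversely, take $a=2\bar\Lambda$. As $\sigma_t$ is nondecreasing, $t/(\sqrt t+\sigma_t)\le\bar\Lambda$ for $t\le T$. So $\sigma_t<\sqrt t$ implies $a\ge\sqrt t$. In all cases, therefore, $a+\sigma_t\ge(\sqrt t+\sigma_t)/2$. Hence $F(a)\le2\bar\Lambda$, and \eqref{eq:F} gives $\Lambda_T\le C\bar\Lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:iid}}
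Here constants may depend on $\beta$ and the law of the contexts. Let $2\lambda$ be the smallest eigenvalue of $\E[c_1c_1^\top]$. Let $t_0$ be the last time at which $\sum_{s<t}c_sc_s^\top\succeq\lambda tI$ fails. Hoeffding's inequality, applied to each entry, gives $\E t_0<\infty$.

For $t>t_0$, $w=(v,g)$ and $W=W_{t-1}(a)$, we have $a\|v\|^2\le\|w\|_W^2$ and
\[
\lambda t\|g\|^2\le\sum_{s<t}(g^\top c_s)^2\le2\|w\|_W^2+Ct\|v\|^2.
\]
Thus $f_t(a)\le1/\lambda_{\min}(W)\le C(1/a+1/t)$. Since $f_t\le1$ always, the choice $a=\sqrt T$ gives $\Lambda_T\le t_0+C\sqrt T$.

If $\E[x_1^\star x_1^{\star\top}]\succ0$, define $t_0$ using $x_s^\star$ in place of $c_s$. Then $f_t(1)\le C/t$ for $t>t_0$, so $\Lambda_T\le t_0+C\log(1+T)$. In both cases, apply Theorem~\ref{thm:main} conditionally on the contexts. \qed

\section{Proofs of Additional Results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:revenue}}
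Fix $c$ and suppress it from the notation. Write $b^i$ for the price part of $\beta^i$. Then
\[
\nabla_pr(p;\beta)=\big(\mu(\beta^{i\top}x)\big)_{i\le m}+\sum_ip_i\,\mu'(\beta^{i\top}x)\,b^i.
\]
This gradient is Lipschitz in $p$ and vanishes at $p^\star(\beta)$. So $\|\nabla_pr(p;\beta)\|\le C\|p-p^\star(\beta)\|$, which gives the first inequality of A1.

The gradient changes by at most $C\|A(\beta'-\beta)\|$ when $\beta$ is replaced by $\beta'$. Let $p=p^\star(\beta)$, $p'=p^\star(\beta')$ and $\Delta=r(\cdot\,;\beta)-r(\cdot\,;\beta')$. By A4(a) and the optimality of $p'$,
\[
\|p-p'\|^2/K\le\Delta(p)-\Delta(p')\le C\|A(\beta'-\beta)\|\,\|p-p'\|.
\]
This gives the second inequality of A1.

For A4(b), take any $p$ and write $v=(v_p,v_c)$. The formula for the gradient shows that
\[
\big\|\nabla_pr(p;\beta')-\nabla_pr(p;\beta)-p_1\,\mu'\big((\beta^1+v)^\top x\big)\,v_p\big\|\le C|x^\top v|.
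\]
The coefficient of $v_p$ is at least $1/C$, so
\[
\|v_p\|\le C\big(\|p-p^\star(\beta)\|+\|p-p^\star(\beta')\|+|x^\top v|\big).
\]
Since $|c^\top v_c|\le|x^\top v|+C\|v_p\|$, A4(b) follows.

For A4(c), normalize the vector with entry $1$ at the first price, entry $-p_1$ at the constant context coordinate, and zeros elsewhere. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
By A1 and \eqref{eq:policy}, $e_t\le K\|A_t(\hat\beta_{t-1}-\beta)\|+\alpha_t\|u_t\|$. Also $\|A_tv\|\le\alpha_t\|v\|_{V_{t-1}}$ for every $v$. This proves the first claim.

Let $Z_t^i=\sum_{s\le t}\varepsilon_s^ix_s$ and $\Delta=\hat\beta_t^i-\beta^i$. The first-order condition for a maximum over the convex set $\B^i$, together with A2, gives
\[
\frac1K\big(\|\Delta\|_{V_t}^2-\|\Delta\|^2\big)\le\sum_{s\le t}\big(\mu(\hat\beta_t^{i\top}x_s)-\mu(\beta^{i\top}x_s)\big)\,x_s^\top\Delta\le\Delta^\top Z_t^i\le\|Z_t^i\|_{V_t^{-1}}\|\Delta\|_{V_t}.
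\]
Since $\B$ is bounded, it follows that
\begin{equation}\label{eq:QZ}
Q_t\le C\Big(1+\sum_i\|Z_t^i\|^2_{V_t^{-1}}\Big).
\end{equation}

We use the method of mixtures, as in the proof of Theorem 1 of \citet{APS}. Under A2, for deterministic $G\succ0$, the process
\[
N_t=\Big(\frac{\det G}{\det(G+V_t-I)}\Big)^{1/2}\exp\Big(\frac1{2K}\|Z_t^i\|^2_{(G+V_t-I)^{-1}}\Big)
\]
is a nonnegative supermartingale with $N_0=1$. Indeed, it is the average of the supermartingales $\exp(w^\top Z_t^i-K\|w\|^2_{V_t-I}/2)$ over $w\sim N(0,(KG)^{-1})$.

(a) On the event $G\preceq V_t\preceq hG$ we have $G+V_t-I\preceq2V_t\preceq2hG$. So on this event
\[
\exp\big(\|Z_t^i\|^2_{V_t^{-1}}/(4K)\big)\le(2h)^{d/2}N_t.
\]
Take expectations, and combine the $n$ columns using \eqref{eq:QZ} and the convexity of the exponential.

(b) Take $G=I$. Then $\sup_tN_t<\infty$ almost surely, and $\det V_t\le(1+Ct)^d$. Apply \eqref{eq:QZ}.

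(c) The rules that generate contexts and prices do not involve $\beta$. So the density of $\beta$ given $\F_t$ is proportional to $e^{-H}$ on $\B$, where $H(\beta)=(\ell_{t-1}(\hat\beta)-\ell_{t-1}(\beta))/\nu$ and $\hat\beta=\hat\beta_{t-1}$. The function $H$ is convex and vanishes at $\hat\beta$. A standard rescaling about $\hat\beta$ gives
\[
\int_\B e^{-H(\beta)/2}\,d\beta\le\int_\B e^{-H((\beta+\hat\beta)/2)}\,d\beta\le2^{dn}\int_\B e^{-H(\beta)}\,d\beta.
\]
That is, $\E[e^{H/2}\mid\F_t]\le2^{dn}$. By A2 and the optimality of $\hat\beta$,
\[
H(\beta)\ge\frac1{2K\nu}\sum_i\|\hat\beta^i-\beta^i\|^2_{V_{t-1}-I}.
\]
Hence $Q_{t-1}\le C(1+H)$, and (c) follows. \qed

\subsection{Proof of Proposition~\ref{prop:excite}}
There is a constant $q>0$ such that $\Pb(w^\top u_t\ge q)\ge q$ for every unit vector $w$. To see this, let $\|u_t\|\le\bar u$ and let $\lambda$ be the smallest eigenvalue of its covariance. Since $w^\top u_t$ has mean zero,
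\[
\frac{\lambda}{2\bar u}\le\tfrac12\E|w^\top u_t|=\E(w^\top u_t)_+\le q+\bar u\,\Pb(w^\top u_t\ge q).
\]
So any $q\le\lambda/(2\bar u(1+\bar u))$ works.

Let $\Sigma_t$ be the price block of $V_t^{-1}$, and put $\phi_t=\tr\Sigma_t\le m$. The matrix $V_t^{-1/2}\Pi V_t^{-1/2}$ has trace $\phi_t$, so $\Pi\preceq\phi_tV_t$. By the Sherman--Morrison formula,
\[
\phi_{t-1}-\phi_t=\frac{\|g_t+\alpha_t\Sigma_{t-1}u_t\|^2}{1+\|x_t\|^2_{V_{t-1}^{-1}}},
\]
where $g_t$ is the price part of $V_{t-1}^{-1}(p^\star(c_t;\hat\beta_{t-1}),c_t)$. The denominator is at most $C$.

Choose a unit eigenvector $w_t$ for the largest eigenvalue of $\Sigma_{t-1}$, with its sign chosen so that $w_t^\top g_t\ge0$. This eigenvalue is at least $\phi_{t-1}/m$, and $w_t$ is determined before $u_t$ is drawn. Let $J_t=\one\{w_t^\top u_t\ge q\}$. The numerator above is at least $(q\alpha_t\phi_{t-1}/m)^2J_t$. Therefore
\[
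\frac1{\phi_t}-\frac1{\phi_{t-1}}\ge\frac{\phi_{t-1}-\phi_t}{\phi_{t-1}^2}\ge\frac{\alpha_t^2J_t}{C},
\qquad\text{and so}\qquad\sum_{s\le t}\alpha_s^2J_s\le\frac C{\phi_t}.
\]

Given everything before $u_t$, the mean of $e^{-\alpha_t^2J_t}$ is at most $1-q(1-e^{-\alpha_t^2})\le e^{-q\alpha_t^2/2}$, since $\alpha_t\le1$. Thus $\exp\big(\sum_{s\le t}\alpha_s^2(q/2-J_s)\big)$ is a supermartingale. By Ville's inequality,
\[
L=\sup_{t\ge0}\sum_{s\le t}\alpha_s^2(q/2-J_s)
\]
satisfies $\Pb(L>z)\le e^{-z}$. Using $1\le m/\phi_t$, we conclude that $S_t\le K_1(1/\phi_t+L)$ for a constant $K_1\ge1$. The result follows from $\Pi/\phi_t\preceq V_t$. \qed

\subsection{Proof of Proposition~\ref{prop:balance}}
Let $a^\star$ attain the minimum in \eqref{eq:Lambda}, and put $a=2K_1L+D_T/z+a^\star$. The periods with $S_{t-1}\le a$ raise $S$ to at most $a+1$.

Consider a period $t\le T$ with $S_{t-1}>a$. Proposition~\ref{prop:excite} gives $S_{t-1}\Pi\preceq2K_1V_{t-1}$. Also $2D_{t-1}+a^\star\le3zS_{t-1}$. By \eqref{eq:compare},
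\[
W_{t-1}(a^\star)\preceq2V_{t-1}+(2D_{t-1}+a^\star)\Pi\preceq8K_1zV_{t-1}.
\]
Hence $\alpha_t^2\le8K_1zf_t(a^\star)$. Summing over these periods,
\[
S_T\le a+1+8K_1z\sum_{t\le T}f_t(a^\star)\le2K_1L+D_T/z+8K_1z\Lambda_T.
\]
This proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:levels}}
We use the inequality $(Q-y)_+\le Ce^{(Q-y)/C}$, together with $\sum_t\alpha_t^2\one\{S_t\le a\}\le a$.

\medskip\noindent\emph{The Bayesian setting.}
Put $y=z/(2K_0)$. By Lemma~\ref{lem:est},
\[
D(a)\le\frac{za}2+K_0\sum_t\alpha_t^2\,\one\{S_t\le a\}\,(Q_{t-1}-y)_+.
\]
Both $\alpha_t$ and $S_t$ are $\F_t$-measurable. By Lemma~\ref{lem:est}(c), the last term has mean at most $Cae^{-z/C}$. Markov's inequality gives the result.

\medskip\noindent\emph{Exogenous contexts: one level.}
Now $W_s(a)$ and $f_s(a)$ are deterministic. For $a\ge2$ and $z\ge1$, let $\mathcal E(a,z)$ be the event that
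\[
S_t\Pi\preceq zV_t\ \text{ for all }t,\qquad D(a/2)\le\tfrac34za,\qquad D(a)>za.
\]
We show that
\begin{equation}\label{eq:level}
\Pb(\mathcal E(a,z))\le Ce^{-z/C}.
\end{equation}
On this event, let $t$ be the first time with $D_t>za$. Then $S_t\le a$. For $s\le t$ we have $D_{s-1}\le za$, so \eqref{eq:compare} gives
\[
V_{s-1}\preceq2zW_{s-1}(a),\qquad\text{and hence}\qquad f_s(a)\le2z\alpha_s^2.
\]
It follows that every $s\le t$ belongs to the deterministic set
\[
\mathcal T=\Big\{s\ge1:\sum_{s'\le s}f_{s'}(a)\le2za\Big\}.
\]

Suppose in addition that $S_s>a/2$. Since $\alpha_s^2\le1\le S_{s-1}$, we have $S_{s-1}>a/4$, and so $a\Pi\preceq4zV_{s-1}$. By \eqref{eq:compare} again,
\[
W_{s-1}(a)\preceq2V_{s-1}+(2z+1)a\Pi\preceq14z^2V_{s-1}.
\]
For such $s$, therefore, $\alpha_s^2\le14z^2f_s(a)$. Moreover, with the deterministic matrix $G_s=W_{s-1}(a)/(14z^2)$, the event
\[
\mathcal G_s=\{G_s\preceq V_{s-1}\preceq28z^3G_s\}
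\]
occurs. Put $y=z/(8K_0)$ and
\[
Y=\sum_{s\in\mathcal T}f_s(a)\,(Q_{s-1}-y)_+\,\one_{\mathcal G_s}.
\]
On $\mathcal E(a,z)$, Lemma~\ref{lem:est} gives
\[
\frac{za}4<\sum_{s\le t:\,S_s>a/2}e_s^2\le K_0ay+14K_0z^2Y=\frac{za}8+14K_0z^2Y.
\]
Thus $Y>a/(112K_0z)$ on this event. On the other hand, Lemma~\ref{lem:est}(a) and the definition of $\mathcal T$ give
\[
\E Y\le2za\cdot C(28z^3)^{d/2}e^{-y/C}.
\]
Markov's inequality yields $\Pb(\mathcal E(a,z))\le Cz^{2+3d/2}e^{-z/C}$. Enlarging $C$ proves \eqref{eq:level}.

\medskip\noindent\emph{Exogenous contexts: all levels.}
By rounding $a$ up and changing $C$, we may assume that $a=2^k$. Since $\Pi\preceq V_t$, Proposition~\ref{prop:excite} gives $S_t\Pi\preceq K_1(1+L)V_t$. So, outside an event of probability $Ce^{-z/C}$, we have $S_t\Pi\preceq zV_t$ for all $t$. Suppose that this holds and that $D(2^k)>z2^k$.

Put $z_j=(3/2)^{k-j}z$, and take the smallest $j\ge0$ with $D(2^j)>z_j2^j$. We have $D(1)=0$, because $\alpha_t=0$ implies $e_t=0$. Hence $1\le j\le k$, and
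\[
D(2^{j-1})\le z_{j-1}2^{j-1}=\tfrac34z_j2^j.
\]
As $z_j\ge z$, the event $\mathcal E(2^j,z_j)$ occurs. By \eqref{eq:level}, the union of these events has probability at most
\[
\sum_{i\ge0}C\exp\big(-(3/2)^iz/C\big)\le C'e^{-z/C},
\]
where $C'$ does not depend on $k$ or $z$. \qed

\subsection{Proof of Proposition~\ref{prop:small}}
Condition on $\F_t$. The rules that generate contexts and prices do not involve $\beta$, so the conditional density $\pi$ of $\beta$ is proportional to $e^{\ell_{t-1}/\nu}$ on $U^\delta$.

Let $v$ attain the maximum defining $\gamma_t$, and write $\beta+\lambda v$ for the result of adding $\lambda v$ to the first column of $\beta$. We have $\|v\|\le\|v\|_{V_{t-1}}\le1$. By A2, the second derivative of $\ell_{t-1}$ in this direction is at least $-K$ on $\B$. Hence, for $\beta\in U$ and $|\lambda|\le\delta$,
\begin{equation}\label{eq:shift}
\pi(\beta)\le e^{K/(2\nu)}\sqrt{\pi(\beta+\lambda v)\,\pi(\beta-\lambda v)}\le C\big(\pi(\beta+\lambda v)+\pi(\beta-\lambda v)\big).
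\end{equation}

Regard $e_t=\|p_t-p^\star(c_t;\beta)\|$ as a function of $\beta$. By A4(b), whenever $\beta$ and $\beta+\lambda v$ both lie in $\B$,
\begin{equation}\label{eq:sep}
e_t(\beta)+e_t(\beta+\lambda v)\ge|\lambda|\gamma_t.
\end{equation}
Let $\mathcal S=\{\beta\in U:e_t(\beta)<\eta\gamma_t\}$ and $k=\lfloor\delta/(2\eta)\rfloor\ge\delta/(4\eta)$. By \eqref{eq:sep}, the translates $\mathcal S+2j\eta v$ with $1\le|j|\le k$ are pairwise disjoint, and all lie in $\{e_t\ge\eta\gamma_t\}$.

Integrate \eqref{eq:shift} over $\mathcal S$ with $\lambda=2j\eta$, and sum over $j=1,\dots,k$. This gives
\[
k\,\Pb(\beta\in\mathcal S\mid\F_t)\le C\,\Pb(e_t\ge\eta\gamma_t\mid\F_t),
\]
which proves the proposition. \qed

\end{document}
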